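\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Measure}{\textsc{Measure}}
\newcommand{\Fill}{\textsc{Fill}}
\newcommand{\Copy}{\textsc{Copy}}
\newcommand{\cnt}{\mathrm{count}}
\newcommand{\clip}{\mathrm{clip}}

\title{Attribute-Private Dimensionality Reduction at the Optimal Rate,\\
with Application to Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
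\maketitle

\begin{abstract}
Subspace clustering groups data points that lie near a union of low-dimensional
subspaces. When the points are personal records with $d$ attributes, one would
like to publish a low-dimensional version of them that hides each attribute and
can still be clustered without false connections. The known method, random
projection followed by Gaussian noise, needs a privacy parameter $\eps$ of order
$1/\sqrt d$. We show that the optimal order is $1/d$. We give a polynomial-time
mechanism that maps any $N$ unit vectors of spikiness $\mu_0$ to
$O(\alpha^{-2}\log N)$ dimensions, preserves \emph{every} inner product up to
$\alpha$, and is attribute-private with $\eps=\wt O(\mu_0/(\alpha^2d))$. The
dependence on $N$ is polylogarithmic, and no subspace structure is assumed. For
$N\ge\alpha^{-2}$ the rate is optimal up to logarithms. It is the square of the
best rate available to mechanisms that mask each record separately. Sparse
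subspace clustering on the released data has the subspace detection property in
the fully deterministic model. At fixed geometry and constant $\eps$, a
$1/\mathrm{polylog}$ fraction of any user's attributes can be hidden at once.
\end{abstract}

\section{Introduction}

Many data sets, including movie ratings and medical records, are modelled by a
union of low-dimensional subspaces. Sparse subspace clustering (SSC, \cite{EV})
looks for these subspaces by writing each point as a sparse combination of the
others. For a data matrix $X=(x_1,\dots,x_N)\in\R^{d\times N}$, Lasso SSC solves
\begin{equation}\label{eq:lasso}
\min_{c_i\in\R^N}\ \|x_i-Xc_i\|^2+2\lambda\|c_i\|_1\qquad\text{s.t. }c_{ii}=0
\end{equation}
for each $i$, and links $i$ to the support of $c_i$. Under a geometric separation
condition, no link joins two different subspaces \cite{SC,WX}.

Wang, Wang and Singh \cite{WWS} asked how much privacy is compatible with this
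guarantee. They observed that a user's whole record cannot be hidden, because the
output reveals the user's cluster. They also showed that a single attribute can
be hidden. If one publishes a random projection of the data with Gaussian noise
added, SSC still succeeds at a privacy level $\eps$ of order $1/\sqrt d$. Their
impossibility argument, applied one attribute at a time, excludes only
$\eps\ll1/d$. So about $\sqrt d$ attributes of a user could be protected together,
all $d$ could not, and the range in between was open.

We close this gap, up to logarithmic factors. Our results are as follows.
\begin{itemize}
\item \textbf{A private Johnson--Lindenstrauss lemma.} For arbitrary data of
spikiness $\mu_0$, all $N^2$ inner products can be preserved up to $\alpha$ in
dimension $O(\alpha^{-2}\log N)$, with $\eps=\wt O(\mu_0/(\alpha^2d))$
(Theorems~\ref{thm:gram} and~\ref{thm:embed}).
\item \textbf{Optimality.} When $N\ge\alpha^{-2}$, no mechanism improves on this
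by more than logarithmic factors (Theorem~\ref{thm:lower}). Our mechanism is run
by a curator who holds the data. Mechanisms that mask each record separately with
public randomness need $\eps\gtrsim\sqrt{\mu_0/(\alpha^2d)}$
(Theorem~\ref{thm:local}).
\item \textbf{Subspace clustering.} Unmodified Lasso SSC succeeds on the released
data under the deterministic condition of \cite{WWS}, with $\eps$ of order $1/d$
up to logarithms. This order is optimal for clustering itself
(Section~\ref{sec:app}).
\end{itemize}

The difficulty lies in the dependence on $N$. Changing one attribute moves an
inner product by only $O(\mu_0/d)$, but it moves $N$ of them. Adding noise to the
Gram matrix therefore costs a factor $\sqrt N$, which cancels the gain once
$N\ge d$. One can instead predict the entries and spend privacy only on wrong
predictions. There are $O(\alpha^{-2})$ of these per user on average. However,
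privacy must hold for every user, and a single user may take part in a great many
wrong predictions.

Our main idea is to replace a heavily used point by a \emph{proxy} assembled from
other users' points. The proxy has nearly the same inner products, and further
queries to it cost the original user nothing. When a proxy is used up, a new one
is copied from an earlier proxy. We arrange the copies in a binary tree, so that
each has two children and the errors add up over only $O(\log N)$ generations.

\subsection{Problem setup and notations}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for
the largest absolute entry, and $G=X^\top X$. Throughout, $N\ge2$, and $c,C$ are
positive absolute constants. The symbols $\wt O$ and $\wt\Theta$ hide powers of
$\log(N/(\alpha\beta\delta))$, where $\beta$ is the failure probability.

\paragraph{Models}
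Columns are users and rows are attributes. Fix a public number $\mu_0\ge1$ and put
$b=\sqrt{\mu_0/d}$. We call $X$ \emph{admissible} if $\|x_i\|\le1$ and
$\|x_i\|_\infty\le b$ for every $i$. For unit vectors this is the column spikiness
condition of \cite{WWS}. It is needed only for accuracy. Our privacy guarantees
hold for all inputs.

\begin{defn}[Attribute privacy]
A randomized map $\mathcal A$ is $(\eps,\delta)$-private for $s$ attributes if
$\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for every event
$E$, whenever $X$ and $X'$ differ in at most $s$ entries, all in one column.
\end{defn}
The case $s=1$ is the attribute-level privacy of \cite{WWS}, and $s=d$ is
user-level privacy.

\paragraph{Methods}
We call a mechanism \emph{local} if it publishes a seed $R$, independent of the
data, and messages $W_1,\dots,W_N$, where $W_i$ is computed from $R$, $x_i$ and
independent private randomness. Privacy is required of the whole publication.
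Masking with a public projection matrix is local, also when it is followed by
normalization or quantization.

\paragraph{Evaluation measures}
An estimate $\wh G$ is \emph{$\alpha$-accurate} if $\|\wh G-G\|_{\max}\le\alpha$.
A matrix $\wt X\in\R^{p\times N}$ is an \emph{$\alpha$-embedding} if
$\wt X^\top\wt X$ is $\alpha$-accurate. Vectors $c_1,\dots,c_N$ with $c_{ii}=0$
have the \emph{subspace detection property} (SDP) if each $c_i$ is nonzero and is
supported on the cluster of $i$. SDP constrains every point, which is why we need
the maximum error and not an average.

\subsection{Related work}

Kenthapadi et al.\ \cite{KKMM} introduced noisy random projection for
attribute-private distance estimation, and Stausholm \cite{St} improved its speed
and variance. These mechanisms are local. They reach accuracy $\alpha$ at
$\eps=\wt O(\sqrt{\mu_0/d}/\alpha)$. Wang, Wang and Singh \cite{WWS} gave the
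utility analysis for SSC that is our starting point. Their paper \cite{WWS15}
obtains user-level privacy by estimating only the subspaces. Heckel et al.\
\cite{HTB} treat non-private compression for random data. Blocki et al.\
\cite{BBDS} showed that a secret projection is private under a lower bound on the
singular values. Labels alone can be published by propose-test-release \cite{DL}
when they are stable under changes to the data. SDP does not make the SSC graph
stable, and that approach publishes no data.

The closest bounds for a curator come from work on marginals and similarities
\cite{DNT,GKMS,CA}. Dwork et al.\ \cite{DNT} protect an entire row of $X$, for
which a factor of about $\sqrt N$ is unavoidable \cite{BUV}. Ghazi et al.\
\cite{GKMS} protect one entry, as we do, and Cohen-Addad et al.\ \cite{CA} release
pairwise similarities. Their guarantees for these tasks bound an error averaged
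over many entries. To our knowledge, no earlier mechanism has small constant
maximum error with $\eps=o(1/\sqrt d)$ when $N\ge d$.

Several of our tools are borrowed. Paying only for wrong predictions is the
principle of \cite{HR,GRU}. Charging only the individuals involved in a positive
test is due to Kaplan et al.\ \cite{KMS} and Cohen and Lyu \cite{CL}, and
Lemma~\ref{lem:charge} is a weighted version of their analyses. Near-linear bounds
for online matrix prediction are due to Hazan et al.\ \cite{HKS} and Christiano
\cite{Ch}, who used a log-determinant potential. Our update is Gaussian
proportional fitting \cite{SK}. The idea of letting queries take over from
exhausted data appears in private everlasting prediction \cite{NNSY}. The lower
bounds adapt reconstruction attacks \cite{DN,DY} and information arguments for
two-party problems \cite{MM,HLPS}. What is new is the tree of proxies and the
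halving scheme around it. Together they turn a bound on the total number of
mistakes into a bound on the cost to every user.

\section{The dimension reduction method}\label{sec:method}

We first estimate $G$. The embedding is then obtained by post-processing. For
$\alpha\in(0,1]$ and $\beta\in(0,1/2]$, set
\begin{gather*}
h=\lceil\log_2 2N\rceil,\qquad \gamma=\frac1{\lceil160h/\alpha\rceil},\qquad
m=\gamma^{-2},\qquad L=\lceil800/\alpha^2\rceil,\\
T=4000\,hN^2/\alpha^2,\qquad \tau=\gamma/\log(T/\beta).
\end{gather*}
Let $\clip$ be the coordinatewise projection onto $[-b,b]^d$.

\paragraph{Access to the data}
All information about $X$ passes through two primitives. Each call draws a fresh
Laplace variable $\zeta$ of scale $\tau$. The call $\Measure(q)$ returns
$q+\zeta$. The call $\Test(q)$ returns a \emph{hit} if $q+\zeta>0$, and a
\emph{pass} otherwise. The list of all returned values is the \emph{transcript}.

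\paragraph{The predictor}
We predict entries of $G$ by entries of a positive definite matrix $\Sigma$. To
\emph{refit} $\Sigma$ at $(i,j)$ with a value $g\in[-1,1]$, let
$Q=\left(\begin{smallmatrix}2&g\\g&2\end{smallmatrix}\right)$ and let
$\Sigma_{[ij]}$ be the $2\times2$ principal block on $i,j$. Add
$Q^{-1}-(\Sigma_{[ij]})^{-1}$ to that block of $\Sigma^{-1}$. In the law
$\mathcal N(0,\Sigma)$, this replaces the marginal of coordinates $i,j$ by
$\mathcal N(0,Q)$ and keeps the conditional law of the other coordinates. In
particular, $\Sigma$ stays positive definite.

\paragraph{The main procedure}
Clip all columns of $X$ and set $A=B=[N]$. The rectangle $A\times B$ will cover
the entries that remain to be estimated. An assignment to $\wh G_{ij}$ also sets
$\wh G_{ji}$. While $A\ne\emptyset$, run the following \emph{round}.
\begin{enumerate}
\item If $|A|<|B|$, exchange $A$ and $B$. Set $\Sigma=2I$, indexed by the disjoint
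union of $A$ and $B$. Set $\cnt(i)=0$ for $i\in A$.
\item For each $j\in B$ in turn, set $u_1=x_j$, $n=1$ and
$O=\{i\in A:\cnt(i)<L\}$. While $O\neq\emptyset$, take the smallest $i\in O$ and
run the \emph{main test}
\[
\Test\big(|\ip{u_n}{x_i}-\Sigma_{ij}|-3\alpha/4\big).
\]
\begin{enumerate}
\item On a pass, set $\wh G_{ij}=\Sigma_{ij}$ and remove $i$ from $O$.
\item On a hit, call $\Fill(i,u_n)$ and refit $\Sigma$ at $(i,j)$ with the value
$\wh G_{ij}$. If this was the $m$th main hit with $u_n$, increase $n$ by one and
then set $u_n=\Copy(u_{\lfloor n/2\rfloor})$.
\end{enumerate}
\item Replace $A$ by $\{i\in A:\cnt(i)=L\}$.
\end{enumerate}
The call $\Fill(i,u)$ sets $\wh G_{ij}$ to $\Measure(\ip u{x_i})$, truncated to
$[-1,1]$. It also removes $i$ from $O$ and increases $\cnt(i)$ by one.

\paragraph{Proxies}
The vectors $u_2,u_3,\dots$ are the proxies of $x_j$. They are never published.
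The call $\Copy(u)$ starts from $v=0$ and sweeps through the following tests.
\begin{enumerate}
\item[(i)] Run $\Test(\ip{v-u}{v}-6\gamma)$. On a hit, replace $v$ by
$(1-\gamma)v$.
\item[(ii)] For each $i\in O$ and $\sigma\in\{\pm1\}$, run
$\Test(\sigma\ip{u-v}{x_i}-6\gamma)$. On a hit, call $\Fill(i,u)$ and replace $v$
by $\clip(v+\gamma\sigma x_i)$.
\end{enumerate}
After every hit the sweep restarts. When a whole sweep has no hit, $v$ is
returned. Since $\Fill$ removes $i$ from $O$, a column is added to a given proxy
at most once.

\paragraph{Safeguard}
The procedure aborts at once, with output $0$, if a round has more than
$M=200|A|/\alpha^2$ main hits or a call of $\Copy$ has more than $m$ hits.
Otherwise it outputs $\wh G$.

\section{Main results}

\subsection{Upper bounds}

\begin{thm}[Private inner products]\label{thm:gram}
Let $\eps,\alpha\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and suppose that
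\begin{equation}\label{eq:budget}
\eps\ \ge\ C\,\frac{s\mu_0}{\alpha^2d}\,
\log^{5/2}(2N)\,\log\frac N{\alpha\beta}\,\log\frac1\delta .
\end{equation}
The procedure of Section~\ref{sec:method} is $(\eps,\delta)$-private for $s$
attributes and runs in time polynomial in $d$, $N$ and $1/\alpha$. For every
admissible $X$, its output is $\alpha$-accurate with probability at least
$1-\beta$.
\end{thm}

\begin{thm}[Private dimensionality reduction]\label{thm:embed}
Under \eqref{eq:budget}, with a larger constant $C$, there is a polynomial-time
mechanism that is $(\eps,\delta)$-private for $s$ attributes and outputs
$\wt X\in\R^{p\times N}$ with $p=O(\alpha^{-2}\log(N/\beta))$. For every
admissible $X$, the output is an $\alpha$-embedding with probability at least
$1-\beta$.
\end{thm}

The dimension $p$ is that of the non-private Johnson--Lindenstrauss lemma. Neither
$p$ nor $\eps$ depends on the rank of $X$, so the data may span all of $\R^d$.

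Theorem~\ref{thm:gram} has a second reading, in which rows are people and columns
are binary features. Encode the features by $\pm1/\sqrt d$ and append a constant
column. Every cell of a two-way contingency table is then a signed average of four
entries of $G$. This gives the following corollary.

\begin{cor}[Two-way marginals]
Under $(\eps,\delta)$-privacy for single entries, all two-way marginals of $N$
binary features can be released in polynomial time, with maximum error $\alpha$,
from $\wt O(1/(\alpha^2\eps))$ records.
\end{cor}

\subsection{Lower bounds}

In the next two theorems we assume $\mu_0\ge2$, $\alpha\le1/5$ and
$d\ge100\mu_0/\alpha^2$.

\begin{thm}[All mechanisms]\label{thm:lower}
Suppose a mechanism is $(\eps,\delta)$-private for $s$ attributes and is
$\alpha$-accurate with probability at least $9/10$ on every admissible input. Then
\[
\eps+\delta\ \ge\ c\min\Big\{1,\ \frac{s\mu_0}{\alpha d}
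\min\Big(\sqrt N,\frac1\alpha\Big)\Big\}.
\]
\end{thm}

For $N\ge\alpha^{-2}$ this matches Theorem~\ref{thm:gram}. For smaller $N$ it is
matched by the Gaussian mechanism applied to $G$, whose Euclidean sensitivity is
$O(s\mu_0\sqrt N/d)$. In the range $\delta\le\eps\le c$, the optimal budget is
therefore
\[
\eps=\wt\Theta\Big(\frac{s\mu_0}{\alpha d}\min\Big(\sqrt N,\frac1\alpha\Big)\Big).
\]

\begin{thm}[Local mechanisms]\label{thm:local}
Suppose a local mechanism is $(\eps,\delta)$-private for one attribute, with
$\eps\le1$. Suppose that on every admissible input an estimate computed from its
publication is $\alpha$-accurate with probability at least $9/10$. Then
$\eps^2+\delta\ge c\mu_0/(\alpha^2d)$.
\end{thm}

\section{Application to privacy preserving subspace clustering}\label{sec:app}

\subsection{Privacy claims}

The curator publishes the matrix $\wt X$ of Theorem~\ref{thm:embed}. Anyone may
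then solve \eqref{eq:lasso} with $\wt X$ in place of $X$. This is post-processing.
Trying several values of $\lambda$, running spectral clustering and publishing the
labels therefore cost no further privacy.

\subsection{Utility claims}

For a point $i$, let $S_i$ be the set of other points in its cluster. Let $e_i$ be
the residual $x_i-Xc_i$ of \eqref{eq:lasso} when $c_i$ is restricted to $S_i$. The
vector $e_i/\lambda$ solves the dual of this restricted problem.

In the \emph{noiseless deterministic model}, the points of cluster $\ell$ are
arbitrary unit vectors in an arbitrary subspace $\mathcal U^{(\ell)}$. Following
\cite{SC,WX}, the \emph{inradius} $\rho_\ell$ is the largest number such that, for
each $i$ in the cluster, $\mathrm{conv}\{\pm x_j:j\in S_i\}$ contains the ball of
radius $\rho_\ell$ in $\mathcal U^{(\ell)}$. The \emph{subspace incoherence}
$\mu_\ell$ is the maximum of $|\ip{e_i}{x_j}|/\|e_i\|$ over $i$ inside and $j$
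outside the cluster. Put $\rho=\min_\ell\rho_\ell$ and
$\Delta=\min_\ell(\rho_\ell-\mu_\ell)$.

\begin{thm}[SSC on the released data]\label{thm:ssc}
Let $X$ be admissible, and assume one of the following.
\begin{enumerate}
\item[(a)] \emph{Noiseless data.} The deterministic model holds with $\Delta>0$
and $0<\lambda<\rho/2$, and $\alpha\le\Delta^2\lambda^2/40$.
\item[(b)] \emph{Arbitrary data.} For some $\kappa,\lambda\in(0,1]$ we have
$\alpha\le\kappa^2\lambda^4/20$ and, for every $i$,
\[
\max_{j\notin S_i\cup\{i\}}|\ip{e_i}{x_j}|\le(1-\kappa)\lambda,\qquad
\max_{j\in S_i}|G_{ij}|\ge(1+\kappa)\lambda .
\]
\end{enumerate}
Then every solution of Lasso SSC on any $\alpha$-embedding of $X$ has SDP. In
particular, this holds with probability at least $1-\beta$ for the release of
Theorem~\ref{thm:embed}. In case (a), it suffices that
\[
\eps=\wt O\Big(\frac{s\mu_0}{\Delta^4\lambda^4\,d}\Big).
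\]
\end{thm}

Case (a) is the geometric hypothesis of \cite[Corollary 4.1]{WWS}, where the
budget is proportional to $\sqrt{\mu_0/d}$. The number of subspaces does not
appear in our bound. Case (b) covers noisy data, whether the noise is random or
adversarial. It asks that the usual certificate for non-private SSC hold with
relative slack $\kappa$.

Now fix $\mu_0$, $\Delta$, $\lambda$ and $\eps$. Theorem~\ref{thm:ssc} then allows
$s=d/\mathrm{polylog}(N/(\beta\delta))$. So the impossibility result for $s=d$ in
\cite[Proposition 4.1]{WWS} is tight up to logarithms.

\subsection{Impossibility results}

The orders $1/d$ and $1/\sqrt d$ are necessary even if only the SSC graph is
wanted. Part (a) below is a quantitative form of the argument in \cite{WWS}.

\begin{prop}\label{prop:imp}
Let $\mu_0\ge2$, $d\ge400\mu_0$, $\eps\le1$ and $0<\Delta\le1/2$. Suppose an
algorithm achieves SDP with probability at least $9/10$ on every admissible
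noiseless input with gap at least $\Delta$.
\begin{enumerate}
\item[(a)] If it is $(\eps,\delta)$-private for $s$ attributes, then
$\eps+\delta\ge c\min\{1,s\mu_0/(\Delta d)\}$.
\item[(b)] If it post-processes a local mechanism that is $(\eps,\delta)$-private
for one attribute, then $\eps^2+\delta\ge c\mu_0/d$.
\end{enumerate}
\end{prop}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:gram}}

We first bound the length of a run. We then prove accuracy, and finally privacy.

\begin{lem}[Bookkeeping]\label{lem:count}
For every input and every realization of the noise, there are at most $2h$ rounds,
the index $n$ never exceeds $2N$, and at most $T$ noise variables are drawn. If the
procedure does not abort, every entry of $\wh G$ is assigned.
\end{lem}

\begin{proof}
A round calls $\Copy$ at most $M/m$ times. Each call invokes $\Fill$ at most $m$
times, so the round has at most $2M$ calls of $\Fill$ in all. Hence at most
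$2M/L\le|A|/2$ indices reach count $L$. The product $|A||B|$ is at least halved in
every round, so there are at most $2\log_2N+1\le2h$ rounds.

An index whose count stays below $L$ belongs to the initial set $O$ for every
$j\in B$. All of its entries in $A\times B$ are therefore assigned. Up to symmetry,
the unassigned entries always lie in the current rectangle, and this rectangle is
empty at the end.

Since $m\ge200/\alpha^2$, we have $n\le1+M/m\le2N$. The main tests of a round and
their measurements use at most $2N^2$ draws. The calls of $\Copy$ make at most
$(M/m)(m+1)\le400N/\alpha^2$ sweeps, each with at most $2N+2\le4N$ draws. The total
is at most $2h\cdot1602N^2/\alpha^2\le T$.
\end{proof}

The bound on the running time follows. Since $\Pr[|\zeta|>\gamma]=\beta/T$, with
probability at least $1-\beta$ all noise variables are at most $\gamma$ in absolute
value. In the next two lemmas we assume this event, and we assume that $X$ is
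admissible.

\begin{lem}[Accuracy of proxies]\label{lem:proxy}
No call of $\Copy$ has more than $m$ hits. Once a vector $u_n$ has been defined for
the current $j$, it satisfies
\begin{equation}\label{eq:proxy}
|\ip{u_n}{x_i}-G_{ij}|\le7h\gamma\qquad\text{for all }i\in O.
\end{equation}
\end{lem}

\begin{proof}
Consider a call $\Copy(u)$ with $\|u\|^2\le2$. All columns and proxies lie in
$[-b,b]^d$, so clipping cannot increase the distance to $u$. Let
$\Phi=\|u-v\|^2$, which starts at a value of at most $2$. As long as $\Phi\le2$ we
have $\|v\|^2\le8$.

A hit of type (i) implies $\ip{v-u}v\ge5\gamma$. It changes $\Phi$ by
\[
-2\gamma\ip{v-u}v+\gamma^2\|v\|^2\le-2\gamma^2 .
\]
A hit of type (ii) implies $\sigma\ip{u-v}{x_i}\ge5\gamma$. It changes $\Phi$ by at
most $-10\gamma^2+\gamma^2$. So $\Phi$ decreases by at least $2\gamma^2$ at each
hit, and there are at most $m$ hits.

In the last sweep all tests pass. This gives $|\ip{u-v}{x_i}|\le7\gamma$ for
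$i\in O$. It also gives $\|v\|^2\le\ip uv+7\gamma$, and hence
$\|v\|^2\le\|u\|^2+14\gamma$.

The vector $u_n$ is $k=\lfloor\log_2n\rfloor\le h$ generations away from $u_1=x_j$.
The set $O$ only shrinks while $j$ is fixed. By induction on $k$,
\[
\|u_n\|^2\le1+14k\gamma\le2,\qquad
|\ip{u_n-x_j}{x_i}|\le7k\gamma\quad(i\in O).
\]
The first inequality justifies the assumption made on each call.
\end{proof}

Since $(7h+1)\gamma\le\alpha/20$, every value assigned by $\Fill$ is within
$\alpha/20$ of $G_{ij}$. For the same reason, a main pass implies
$|\Sigma_{ij}-G_{ij}|\le\alpha$, and a main hit implies
$|\Sigma_{ij}-G_{ij}|\ge\alpha/2$. So all assigned values are accurate. It remains
to exclude the other cause of an abort.

\begin{lem}[Mistake bound]\label{lem:mistake}
A round has at most $M$ main hits.
\end{lem}

\begin{proof}
For positive definite $k\times k$ matrices let
\[
\mathcal D(P,Q)=\mathrm{tr}(Q^{-1}P)-\log\det(Q^{-1}P)-k\ \ge0 .
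\]
This is twice the Kullback--Leibler divergence of $\mathcal N(0,P)$ from
$\mathcal N(0,Q)$. Let $K$ be the Gram matrix of the columns indexed by the
disjoint union of $A$ and $B$, with its diagonal raised to $2$. Then $K\succeq I$.
At the start of the round,
\[
\mathcal D(K,\Sigma)=(|A|+|B|)\log2-\log\det K\le2|A|\log2 .
\]

Consider a refit at $(i,j)$ with new block $Q$, and put $P=K_{[ij]}$, so that
$I\preceq P\preceq3I$. The refit keeps the conditional law of the other
coordinates. By the chain rule for divergence, it decreases $\mathcal D(K,\Sigma)$
by exactly
\[
\mathcal D(P,\Sigma_{[ij]})-\mathcal D(P,Q).
\]
For any positive definite $H$, we have $\mathcal D(P,H)=\sum_\theta\psi(\theta)$.
Here $\theta$ runs over the eigenvalues of $P^{-1/2}HP^{-1/2}$, and
$\psi(\theta)=\theta^{-1}+\log\theta-1=\int_1^\theta(y-1)y^{-2}\,dy$.

After a main hit, $\|\Sigma_{[ij]}-P\|\ge\alpha/2$. For $H=\Sigma_{[ij]}$, some
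eigenvalue therefore has $|\theta-1|\ge\alpha/6$. Also $\|Q-P\|\le\alpha/20$, so
for $H=Q$ both eigenvalues have $|\theta-1|\le\alpha/20$. Hence
\[
\mathcal D(P,\Sigma_{[ij]})\ge\frac{(\alpha/6)^2}{2(7/6)^2}=\frac{\alpha^2}{98},
\qquad
\mathcal D(P,Q)\le\frac{(\alpha/20)^2}{(19/20)^2}=\frac{\alpha^2}{361}.
\]
Each refit decreases $\mathcal D(K,\Sigma)$ by at least $\alpha^2/140$. So there
are at most $195|A|/\alpha^2\le M-1$ refits. Every main hit other than an aborting
one is followed by a refit, which proves the lemma.
\end{proof}

This proves accuracy. For privacy we use the following lemma, which is proved in
Appendix~\ref{app}. Call a step \emph{charged} if it is a measurement or a test that
hits.

\begin{lem}[Only charged steps count]\label{lem:charge}
Consider a bounded number of calls to $\Test$ and $\Measure$, where the type of step
$k$ and its query function $q_k$ are determined by the earlier transcript. Fix
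inputs $X,X'$ and let $\eta_k=|q_k(X)-q_k(X')|/\tau$. Let $\eps\le1$ and
$\delta\le1/2$. Suppose that along every transcript
\[
\max_k\eta_k\le\frac{\eps}{16\log(1/\delta)},\qquad
\sum_{k\ \mathrm{charged}}\eta_k^2\le\frac{\eps^2}{64\log(1/\delta)} .
\]
Then $\Pr_X[E]\le e^\eps\Pr_{X'}[E]+\delta$ for every set $E$ of transcripts.
\end{lem}

Let $X,X'$ be arbitrary inputs that differ in at most $s$ entries of column $o$. We
no longer assume that the noise is small. After clipping,
$\|x_o-x_o'\|_1\le2sb$. Put $\eta_0=8sb^2/\tau$.

\begin{lem}[Cost to one user]\label{lem:load}
Along every transcript, $\eta_k\le\eta_0$ for all $k$, and
$\sum_{k\ \mathrm{charged}}\eta_k^2\le17hm\,\eta_0^2$.
\end{lem}

\begin{proof}
Fix a transcript. It determines the control flow, the index sets, $\Sigma$ and
$\wh G$. It also determines the sequence of shrinking, adding and clipping
operations that builds each proxy from $0$. The parent $u$ enters $\Copy(u)$ only
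through the primitives. With the transcript fixed, a proxy is therefore a function
of just those columns that were added to it.

Give the column $x_o$ weight $1$ and the other columns weight $0$. Give a proxy,
and all its intermediate versions $v$, weight $\gamma$ if $x_o$ is added to it, and
weight $0$ otherwise. The column $x_o$ is added at most once, and shrinking and
clipping do not increase $\ell_1$ distances. So a vector of weight $w$ changes by at
most $2sbw$ in $\ell_1$ when $X$ is replaced by $X'$.

All these vectors lie in $[-b,b]^d$. The inner product of two vectors of weights
$w,w'$ thus changes by at most $2sb^2(w+w')$. Each query is a $1$-Lipschitz function
of one such inner product, or of a difference of two. Hence
$\eta_k\le\omega_k\eta_0$, where $\omega_k\le1$ is the largest weight of a vector
in query $k$.

We now sum $\omega_k^2$ over the hits of one round, leaving out a hit that causes
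an abort. A vector of nonzero weight can occur in three ways.
\begin{itemize}
\item It is $x_o$ in the role of $x_i$. Each such hit increases $\cnt(o)$. These
hits contribute at most $L$.
\item It is $x_o$ in the role of $u_1$. There are at most $m$ such main hits, and at
most $2m$ such hits while $u_2$ and $u_3$ are built. These contribute at most $3m$.
\item It is a proxy of weight $\gamma$. Adding $x_o$ to a proxy increases
$\cnt(o)$, so there are at most $L$ such proxies. Each occurs in at most $m$ hits
during its own construction, $m$ main hits, and $2m$ hits during the construction
of its two children. These contribute at most $4mL\gamma^2=4L$.
\end{itemize}
The sum is at most $3m+5L\le4m$. Every measurement follows its own hit and uses only
vectors from that hit. There are at most $2h$ rounds and at most one aborting hit.
The sum of $\omega_k^2$ over all charged steps is therefore at most
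$2\cdot4m\cdot2h+1\le17hm$.
\end{proof}

By Lemma~\ref{lem:load}, both hypotheses of Lemma~\ref{lem:charge} hold when
\[
\eps\ \ge\ 40\,\eta_0\sqrt{hm}\,\log\frac1\delta
=320\,\frac{s\mu_0}{d}\cdot\frac{\sqrt h}{\gamma^2}\,
\log\frac T\beta\,\log\frac1\delta .
\]
This follows from \eqref{eq:budget}. The output is a function of the transcript, so
the proof of Theorem~\ref{thm:gram} is complete. \qed

\subsection{Proof of Theorem \ref{thm:embed}}

Apply Theorem~\ref{thm:gram} with $\alpha/8$ and $\beta/2$. Then minimize
$\|K-\wh G\|_{\max}$, up to an additive error $\alpha/8$, over positive semidefinite
$K$ with diagonal entries at most $1$. This is a semidefinite program, and $G$ is
feasible. If $\wh G$ is $(\alpha/8)$-accurate, then $\|K-\wh G\|_{\max}\le\alpha/4$,
and so $\|K-G\|_{\max}\le3\alpha/8$.

Let $\wt X$ have $p$ independent rows with law $\mathcal N(0,K/p)$. Each entry of
$\wt X^\top\wt X$ is an average of $p$ independent products of Gaussians of variance
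at most $1$, and its mean is the corresponding entry of $K$. By Bernstein's
inequality and a union bound,
\[
\Pr\big[\|\wt X^\top\wt X-K\|_{\max}>\alpha/2\big]\le2N^2e^{-cp\alpha^2}\le\beta/2
\]
for $p=\lceil C\alpha^{-2}\log(N/\beta)\rceil$. Both steps use only $\wh G$, so
privacy is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Privacy gives
$\Pr_X[E]-\Pr_{X'}[E]\le(1-e^{-\eps})+\delta\le\eps+\delta$ for neighboring inputs.
If $X$ and $X'$ differ in $k$ entries of one column, the output laws therefore
satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\lceil k/s\rceil(\eps+\delta).
\end{equation}

Let $n$ be the largest power of two with $n\le\min\{N-1,1/(10\alpha^2)\}$, and let
$H$ be an $n\times n$ Hadamard matrix. Put
\[
D=\lceil d/(\mu_0n)\rceil,\qquad f=\alpha\sqrt{10n}\le1,\qquad D'=\lceil fD\rceil .
\]
Our assumptions give $d/\mu_0\le nD\le2d/\mu_0\le d$. We use $n$ blocks of $D$
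coordinates, with entries $\pm1/\sqrt{nD}$, and set all other coordinates to zero.
Such columns are admissible.

For $i\le n$, column $i$ has sign $H_{ik}$ throughout block $k$. Column $n+1$
encodes a uniformly random $\xi\in\{\pm1\}^n$. In block $k$ it has sign $\xi_k$ on
the first $D'$ coordinates and sign $+1$ on the rest. Any further columns are fixed.

The vector $(G_{i,n+1})_{i\le n}$ equals a known vector plus $\frac{D'}{nD}H\xi$.
Since $H/\sqrt n$ is orthogonal, inverting this relation on an $\alpha$-accurate
estimate gives $\wh\xi$ with
\[
\|\wh\xi-\xi\|^2\le n^2\alpha^2/f^2=n/10 .
\]
At most $n/10$ signs of $\wh\xi$ are then wrong. Allowing for failure, the expected
fraction of wrong signs is at most $1/5$.

Flipping $\xi_k$ changes $D'$ entries. By \eqref{eq:tv}, any guess of $\xi_k$ is
wrong with probability at least $\frac12(1-\lceil D'/s\rceil(\eps+\delta))$. Hence
$\lceil fD/s\rceil(\eps+\delta)\ge3/5$. The theorem follows, because
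$fD\le C\alpha d/(\mu_0\sqrt n)$ and $\sqrt n\ge c\min(\sqrt N,1/\alpha)$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Let $D=\lceil d/\mu_0\rceil$. We identify $\xi\in\{\pm1\}^D$ with the admissible
column $\xi/\sqrt D$, padded with zeros. The next lemma is proved in
Appendix~\ref{app}.

\begin{lem}\label{lem:info}
If column $i$ is a uniformly random $\xi$, then
$I(\xi;W_i\mid R)\le J:=2D(\eps^2+\delta)$.
\end{lem}

We also use the strong data processing inequality for the binary symmetric channel
\cite{AG,AGKN}. Let $\xi$ be uniform, and obtain $\xi'$ by flipping each coordinate
independently with probability $(1-\varrho)/2$. If $W$ is conditionally independent
of $\xi'$ given $\xi$, then $I(W;\xi')\le\varrho^2I(W;\xi)$.

Take $\xi,\xi'$ as the first two columns and fix the others. We compare
$\varrho=5\alpha$ with $\varrho=0$. The divergence between the two laws of the
publication is
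\[
I(W_1;W_2\mid R)\le I(W_1;\xi'\mid R)\le25\alpha^2J,
\]
where the informations are computed under $\varrho=5\alpha$. Since
$D\ge100/\alpha^2$, Chebyshev's inequality gives $|G_{12}-\varrho|\le\alpha$ with
probability at least $0.99$. Comparing $\wh G_{12}$ with $5\alpha/2$ thus decides
between the two cases with error at most $0.11$ in each. Their total variation
distance is at least $0.78$, and Pinsker's inequality gives $25\alpha^2J\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:ssc}}

Fix $i$, and write $S=S_i$ and $\wt G=\wt X^\top\wt X$. Let $a$ and $\wt a$ solve
\eqref{eq:lasso} restricted to $S$, for $X$ and $\wt X$ respectively. Denote the
residuals by $e$ and $\wt e$.

\begin{lem}[Perturbation of residuals]\label{lem:pert}
If $\Gamma\ge\max(1,\|a\|_1)+\|\wt a\|_1$, then
$|\ip{\wt e}{\wt x_j}-\ip e{x_j}|\le2\Gamma\sqrt\alpha$ for every $j$.
\end{lem}

\begin{proof}
Let $z$ equal $1$ at $i$, $-a$ on $S$ and $0$ elsewhere, so that $e=Xz$. Define
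$\wt z$ likewise, and put $w=\wt z-z$. Then $\|w\|_1\le\Gamma$ and
$\|\wt z\|_1\le\Gamma$. The optimality conditions are
$(Gz)_S\in\lambda\partial\|a\|_1$ and
$(\wt G\wt z)_S\in\lambda\partial\|\wt a\|_1$. Monotonicity of the subdifferential
gives $w^\top(\wt G\wt z-Gz)\le0$. Therefore
\[
\|Xw\|^2\le-w^\top(\wt G-G)\wt z\le\alpha\Gamma^2 .
\]
Finally, $|(\wt G\wt z-Gz)_j|\le\alpha\Gamma+|\ip{x_j}{Xw}|\le2\Gamma\sqrt\alpha$.
\end{proof}

It suffices to prove
\begin{equation}\label{eq:cert}
|\ip{\wt e}{\wt x_j}|<\lambda\quad\text{for all }j\notin S\cup\{i\},
\qquad\text{and}\qquad \max_{j\in S}|\wt G_{ij}|>\lambda .
\end{equation}
The first condition shows that $\wt a$ solves the unrestricted problem. All Lasso
solutions have the same residual, so all of them vanish outside $S$. The second
condition shows that $0$ is not a solution.

\paragraph{Case (a)}
By the definition of the inradius, $x_i=Xa^\circ$ for some $a^\circ$ supported on
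$S$ with $\|a^\circ\|_1\le1/\rho_\ell$. Comparing objective values with $a^\circ$
gives $\|a\|_1\le1/\rho_\ell$ and
\[
2\lambda\|\wt a\|_1\le\alpha(1+1/\rho_\ell)^2+2\lambda/\rho_\ell
\le4\lambda/\rho_\ell,
\]
where we used $\alpha\le\lambda\rho_\ell/2$. So we may take $\Gamma=3/\rho_\ell$.

Every $y\in\mathcal U^{(\ell)}$ satisfies
$\max_{j\in S}|\ip y{x_j}|\ge\rho_\ell\|y\|$. With $y=e$ this gives
$\|e\|\le\lambda/\rho_\ell$. For $j$ outside the cluster, Lemma~\ref{lem:pert} now
yields
\[
|\ip{\wt e}{\wt x_j}|\le\frac{\lambda\mu_\ell+6\sqrt\alpha}{\rho_\ell}
<\frac{\lambda(\mu_\ell+\Delta)}{\rho_\ell}\le\lambda .
\]
With $y=x_i$ we get $\max_{j\in S}|\wt G_{ij}|\ge\rho_\ell-\alpha>\lambda$.

\paragraph{Case (b)}
Comparing with the zero vector gives $\|a\|_1\le1/(2\lambda)$ and
$\|\wt a\|_1\le(1+\alpha)/(2\lambda)$. So we may take $\Gamma=2/\lambda$. Then
$2\Gamma\sqrt\alpha<\kappa\lambda$ and $\alpha<\kappa\lambda$, which gives
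\eqref{eq:cert}. \qed

\subsection{Proof of Proposition \ref{prop:imp}}

We use data on two lines, spanned by unit vectors $u$ and $u'$, with at least two
points on each. Both inradii equal $1$, and the gap is $1-|\ip u{u'}|$.

(a) Let $D=2\lceil d/(2\mu_0)\rceil$. Let $u$ have $D$ entries equal to $1/\sqrt D$
and the rest zero. Obtain $u'$ by changing the sign of $k=\lceil\Delta D/2\rceil$ of
the nonzero entries. Then $0\le\ip u{u'}\le1-\Delta$. The inputs $(u,u,u,u',u')$ and
$(u',u,u,u',u')$ differ in $k$ entries of the first column. SDP requires the nonzero
vector $c_1$ to be supported on $\{2,3\}$ for the first input and on $\{4,5\}$ for
the second. The output laws are thus at total variation distance at least $4/5$.
Now apply \eqref{eq:tv}.

(b) Let $u,u'$ be independent uniform columns as in Lemma~\ref{lem:info}. Since
$D\ge400$, the gap is at least $1/2$ with probability at least $0.99$. Compare the
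inputs $(u,u,u',u')$ and $(u,u',u,u')$. The support of $c_1$ tells them apart with
error at most $0.11$, so the two publications are at total variation distance at
least $0.78$.

Take as a reference the publication for four independent uniform columns. The
divergence of the first publication from it is
$I(W_1;W_2\mid R)+I(W_3;W_4\mid R)\le2J$. The same bound holds for the second.
Pinsker's inequality and the triangle inequality give $2\sqrt J\ge0.78$. \qed

\section{Conclusion}

We have determined, up to logarithms, the attribute-level privacy budget needed to
publish all inner products of a data set. At the same order $1/d$, SSC on the
published data makes no false connections. A curator is needed for this, since
one-shot local masking cannot go below $1/\sqrt d$.

Two quantitative questions remain. We have not optimized the logarithms or the
constants in \eqref{eq:budget}. For subspace detection alone, our bounds match in
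$s\mu_0/d$ but not in the geometry. The upper bound has the factor
$\Delta^{-4}\lambda^{-4}$, while the lower bound has $\Delta^{-1}$.

\appendix
\section{Technical proofs on privacy}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
Let $t=2\log(1/\delta)/\eps\ge1$. Condition on the transcript before some step, and
write $\eta$ for its parameter, so that $t\eta\le1/8$. Let $Z$ be the
log-likelihood ratio of the outcome of this step, under $X$ against $X'$. All
expectations are under $X$. Laplace noise gives $|Z|\le\eta$, and $\E e^{-Z}=1$.
Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\E Z\le\E Z^2$, and then
\begin{equation}\label{eq:mgf}
\E e^{tZ}\le1+2t^2\,\E Z^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:super}
\E\exp\big(tZ-16t^2\eta^2\,\mathbf 1\{\text{the step is charged}\}\big)\le1 .
\end{equation}
For a measurement this follows from \eqref{eq:mgf}.

For a test, let $\pi,\pi'$ be the probabilities of a hit under $X,X'$. If
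$\pi\ge1/2$, then $\E Z^2\le2\pi\eta^2$. If $\pi<1/2$, then on a pass
\[
|Z|\le\frac{|\pi-\pi'|}{\min(1-\pi,1-\pi')}
\le e^\eta(e^\eta-1)\frac{\pi}{1-\pi}\le\sqrt2\,\eta\,\frac\pi{1-\pi}.
\]
So the pass contributes at most $2\pi\eta^2$ to $\E Z^2$, and the hit contributes at
most $\pi\eta^2$. In both cases \eqref{eq:mgf} gives
$\E e^{tZ}\le1+6\pi t^2\eta^2$. The indicator term in \eqref{eq:super} lowers this
expectation by at least
\[
\pi e^{-1/8}\big(1-e^{-16t^2\eta^2}\big)\ge12\pi t^2\eta^2,
\]
where we used $16t^2\eta^2\le1/4$. This proves \eqref{eq:super}.

Let $\Lambda$ be the log-likelihood ratio of the whole transcript, and let
$V=\eps^2/(64\log(1/\delta))$. Iterating \eqref{eq:super} gives
$\E e^{t\Lambda}\le e^{16t^2V}$. Hence
$\Pr_X[\Lambda>\eps]\le e^{16t^2V-t\eps}=\delta$. Splitting $E$ according to whether
$\Lambda>\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
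Put $W=(R,W_i)$. The seed is independent of $\xi$, and the coordinates of $\xi$ are
independent. Therefore
\[
I(\xi;W_i\mid R)=I(\xi;W)\le\sum_{k=1}^DI(\xi_k;W\mid\xi_{-k}).
\]
Fix $\xi_{-k}$, and let $p_\pm$ be the densities of $W$ for $\xi_k=\pm1$. Let
$g=(p_+-e^\eps p_-)_++(p_--e^\eps p_+)_+$. Privacy gives $\int g\le2\delta$. We also
have $g\le p_++p_-$ and $|p_+-p_-|\le(e^\eps-1)\min(p_+,p_-)+g$. Bounding divergence
by $\chi^2$-divergence, the information in this coordinate is at most
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac{(e^\eps-1)^2}2+2\delta
\le2(\eps^2+\delta).\qedhere
\]
\end{proof}

\end{document}
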